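# Anchor Actions and Identifiability in Inverse Reinforcement Learning for Time-Inconsistent Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) tries to recover a reward function from a policy, but one policy usually fits many rewards. The standard remedy is an *anchor action*, whose reward is known in every state. An anchor removes all ambiguity if the agent discounts exponentially, or if the environment has no cycles. We ask for which discount functions it does so in general, and give necessary and sufficient conditions for both sophisticated and naïve agents. An anchor always identifies the reward of a sophisticated hyperbolic agent, and that of a naïve quasi-hyperbolic agent. For a naïve hyperbolic agent it can fail, whatever the discount parameter, because even the full $Q$-function need not determine the reward. The rewards that fit such an agent can form any non-empty compact polyhedron, up to homeomorphism. Our conditions are also necessary and sufficient in the logit model of dynamic discrete choice.

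## 1 Introduction

An IRL algorithm observes how an agent behaves, and inverts a behavioural model to learn what the agent wants. For human subjects, this model should allow for non-exponential discounting, and hence for preferences that change over time. A *sophisticated* agent foresees these changes. A *naïve* agent expects to follow the plan that it currently likes best.

Skalse and Abate (2024) define Boltzmann policies for both types of agent. They show that in acyclic environments, such a policy determines the reward up to a form of potential shaping, which shifts the $Q$-function by one free number per state. This suggests that one known reward per state should remove the ambiguity. For example, the agent might always be able to go home and receive nothing. In acyclic environments, backward induction confirms this.

Many decisions recur, however, so that the environment has cycles. In this paper we ask: **for which discount functions does one known reward per state identify the whole reward function?** We answer this for arbitrary discount functions, for both types of agent, and for anchors that do or do not end the episode. We then describe the ambiguity that remains when the answer is negative. This ambiguity is not a choice of potential, since it persists when the potential is fixed to be zero.

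### 1.1 Related Work

Under exponential discounting, reward ambiguity is described by potential shaping (Ng, Harada, and Russell 1999; Cao, Cohen, and Szpruch 2021), and the $Q$-function determines the expected reward (Skalse et al. 2023, Theorem 3.1). Identification from a reference action goes back to Hotz and Miller (1993) and Magnac and Thesmar (2002). Geng et al. (2020) use it in IRL under the name "anchor action". Rawat and Rust (2026) survey both literatures.

The closest result to ours is due to Abbring, Daljord, and Iskhakov (2025). They show that an anchor identifies the utilities of a sophisticated quasi-hyperbolic logit agent with known discount parameters, including over an infinite horizon. This is a special case of Theorem 1(b) and Proposition 1 below. Fang and Wang (2015) consider partially naïve quasi-hyperbolic agents, but Abbring and Daljord (2020) show that their argument does not establish identification. Daljord, Nekipelov, and Park (2019) and Tsubota (2021) identify time preferences over finite horizons. We know of no earlier characterisation that covers general discount functions in environments with cycles.

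Several of our tools are borrowed. The coefficients $c_t$ in Theorem 1 are the altruism weights of Sáez-Martí and Weibull (2005). Lemma 5 rests on a Choquet–Deny type fact (Shanbhag 1977), which we reprove in the case we need. Theorem 4(b) encodes fixed points by piecewise linear circuits, as in Etessami and Yannakakis (2010), and is modelled on the universality theorem of Datta (2003).

## 2 Preliminaries

### 2.1 Reinforcement Learning

An *environment* has finite sets of states $\mathcal S$ and actions $\mathcal A$, a terminal state $s_\top$, and a transition function $\tau$. We assume that every policy reaches $s_\top$ with probability 1 from every state. Skalse and Abate call such environments *unbounded episodic*. They may contain cycles.

Our behavioural models depend only on expected rewards, so a *reward* is a function $R:\mathcal S\times\mathcal A\to\mathbb R$. Rewards and functions of the state are zero after termination. For $x\in\mathbb R^{\mathcal S}$, let
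$$Px(s,a)=\sum_{s'\in\mathcal S}\tau(s'\mid s,a)\,x(s').$$
For a stationary policy $\mu$, let $K_\mu$ be its transition matrix on $\mathcal S$, and let $R_\mu(s)=\sum_a\mu(a\mid s)R(s,a)$.

A *discount function* is any $d:\mathbb N\to[0,1]$ with $d(0)=1$. Our main examples are:

- *hyperbolic* discounting, $d(t)=1/(1+kt)$ with $k>0$;
- *quasi-hyperbolic* discounting, $d(t)=d(1)\gamma^{t-1}$ for $t\ge1$, with $0<d(1)\le\gamma\le1$;
- *bounded planning* with horizon $n\ge1$, where $d(t)=1$ for $t\le n$ and $d(t)=0$ afterwards.

We call $d$ *log-convex* if it is positive and $d(t+1)/d(t)$ is non-decreasing. This expresses decreasing impatience (Prelec 2004), and includes the first two examples.

Let $V_t^R(s)$ be the maximum, over all policies, of $\mathbb E[\sum_{j\ge t}d(j)R(S_j,A_j)\mid S_t=s]$. Then
$$V_t^R(s)=\max_a\big[d(t)R(s,a)+PV_{t+1}^R(s,a)\big].\tag{1}$$

### 2.2 Inverse Reinforcement Learning

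We use the two stationary behavioural models of Skalse and Abate. The *naïve $Q$-function* is $Q^{\mathrm N}=R+PV_1^R$. A *sophisticated $Q$-function* is a function
$$Q^\mu=R+P\sum_{t\ge1}d(t)K_\mu^{t-1}R_\mu$$
for which $\mu(\cdot\mid s)$ is uniform on $\operatorname{argmax}_aQ^\mu(s,a)$ in every state. In acyclic environments there is exactly one such $\mu$. In general we accept any such $\mu$, although it is unique in our counterexamples for Theorem 1.

The observed policy is $\pi(a\mid s)\propto\exp\beta Q(s,a)$, where $Q$ is the agent's $Q$-function. The observer knows $\tau$, $d$, $\beta>0$ and the type of the agent, and sees $\pi$ in every state. Observed policies are always taken to be stationary and to have full support.

## 3 The Anchored Setting

Fix an action $a_0$, the *anchor*, and write $P_0x(s)=Px(s,a_0)$. The anchor is an *exit* if it always leads to $s_\top$, so that $P_0=0$.

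**Definition 1.** An *explanation* of $\pi$ is a reward $R$ that generates $\pi$ and satisfies $R(\cdot,a_0)=0$. For a given type of agent, $d$ is *anchor-identifying* if no policy in any environment has two explanations. It is *exit-identifying* if this holds in all environments where $a_0$ is an exit.

A function $Q$ generates $\pi$ exactly when
$$Q(s,a)-Q(s,a_0)=L(s,a):=\frac1\beta\log\frac{\pi(a\mid s)}{\pi(a_0\mid s)}.\tag{2}$$
With an exit we have $Q=L$, so the observer learns the entire $Q$-function. Even this may not be enough.

**Example 1.** In the environment `Jobs`, the agent holds one of two jobs, $s_1$ or $s_2$. The action *stay* keeps the current job with probability $0.99$, and *switch* obtains the other job with probability $0.5$. Otherwise the episode ends. The third action is an exit. Let $d(t)=1/(1+t)$, and let $R$ be as follows, where $\omega\approx47.74$ is specified in Appendix A.6.

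| | stay | switch | exit |
|---|---|---|---|
| $s_1$ | $10$ | $\omega$ | $0$ |
| $s_2$ | $11$ | $\omega-50/99$ | $0$ |

The naïve $Q$-values are exactly the same in the two states. The reward obtained by exchanging the two rows therefore has the same $Q^{\mathrm N}$, and no amount of data reveals which job pays more. Under exponential discounting with $\gamma=0.9$, the optimal policies of these two rewards disagree in both states.

To see the source of the problem, note that the observer must recover $R$ by subtracting the agent's anticipated future value from $Q^{\mathrm N}$. With cycles, that value depends on the very rewards being recovered. The resulting equation can have several solutions, each with its own account of what the agent plans to do.

## 4 Identifiability for General Discounting

We first determine when an anchor suffices, and then describe what happens when it does not. The proofs are in the appendix.

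### 4.1 Exact Characterisation

Define $D$ and the coefficients $c_t$ by
$$D(z)=\sum_{t\ge0}d(t)z^t,\qquad \frac1{D(z)}=1-\sum_{t\ge1}c_tz^t.$$

**Theorem 1.** *For sophisticated agents:*

*(a) $d$ is exit-identifying if and only if $D$ has no complex zero with $|z|<1$.*

*(b) $d$ is anchor-identifying if and only if $\sum_{t\ge1}|c_t|\le1$.*

*When the relevant condition holds, every policy has exactly one explanation.*

For naïve agents, it matters whether the agent's plans must repeat.

**Definition 2.** Suppose that $d$ is not eventually zero, and that for some $m\ge1$ and $\theta$ we have $d(t+m)=\theta d(t)$ for all $t\ge1$. The least such $m$ is the *period* of $d$, and then $0<\theta\le1$. In all other cases the period is $m=\infty$. Let $e_t=d(t)$ for $1\le t<m$, and let $e_m=d(m)-\theta$ if $m<\infty$. Finally, let
$$g_t=d(t+1)-d(1)d(t),\qquad \sigma=\sum_{t=1}^m|e_t|,\qquad \delta=\sum_{t=1}^m|g_t|.$$

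The following is our main result.

**Theorem 2.** *For naïve agents:*

*(a) $d$ is exit-identifying if and only if $\sigma\le1$.*

*(b) $d$ is anchor-identifying if and only if $\sigma\le1$ and $\delta\le(1-\sigma)(1-d(1))$.*

*When the relevant condition holds, every policy has exactly one explanation, which can be found by iterating a contraction.*

Unless $d$ has a finite period, part (a) requires the present to weigh at least as much as the entire future. Exponential discounting has period 1 and $\sigma=0$, but this is fragile. If $d(t)=\gamma^t$ with $1/2<\gamma<1$, then every sufficiently small non-zero change to the single value $d(2)$ gives $m=\infty$ and $\sigma>1$.

**Corollary 1.** *Let $d$ be log-convex. For sophisticated agents, $d$ is anchor-identifying. For naïve agents, $d$ is anchor-identifying if it is quasi-hyperbolic. Otherwise, it is exit-identifying exactly when $\sum_{t\ge1}d(t)\le1$, and anchor-identifying exactly when*
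$$2\,(1-d(1))\sum_{t\ge1}d(t)\le1.$$

**Corollary 2.** *Identification is guaranteed in exactly the following cases.*

| | Sophisticated, exit | Sophisticated, any anchor | Naïve, exit | Naïve, any anchor |
|---|---|---|---|---|
| Quasi-hyperbolic | yes | yes | yes | yes |
| Hyperbolic, any $k$ | yes | yes | no | no |
| Bounded planning | yes | no | only if $n=1$ | no |

Long episodes are not needed for failure. Take $d(t)=1/(1+t)$, and consider the environments in which every action continues the episode with probability at most $\rho$. For naïve agents, identification holds in all of them if $\rho<\rho^\star$, and fails in some if $\rho>\rho^\star$. Here $\rho^\star\approx0.797$ for exits and $\rho^\star\approx0.727$ for general anchors.

Econometrics and maximum-entropy IRL use a slightly different model, which we call the *logit model*. There, each future reward is increased by $1/\beta$ times the entropy of that step's action distribution. A naïve agent maximises this augmented future return, and a sophisticated agent evaluates it under $\pi$ itself.

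**Proposition 1.** *Theorems 1 and 2 hold unchanged in the logit model.*

### 4.2 Qualitative Characterisation

We now return to the naïve model of Section 2.2, with an exit. The ambiguity that remains is typically discrete.

**Theorem 3.** *For any $d$ and any environment with an exit, every policy has a non-empty compact set of naïve explanations. For almost every policy, their number is finite and odd.*

The proof also shows that for almost every policy, the map $R\mapsto Q^{\mathrm N}$ has an invertible derivative at each explanation. A local rank test therefore cannot detect the ambiguity, which may nonetheless be severe.

**Theorem 4.** *Let $d$ be log-convex and not exit-identifying for naïve agents, as every hyperbolic $d$ is. The following occur in environments with three actions, one of which is an exit.*

*(a) For each $n$, some policy in an environment with $2n$ states has at least $3^n$ naïve explanations. This persists under all small perturbations of the policy and of the non-exit transition probabilities.*

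*(b) For each non-empty finite union $X$ of compact convex polytopes, some policy has a set of naïve explanations homeomorphic to $X$.*

In particular, the ambiguity does not depend on the kind of symmetry used in Example 1.

## 5 Discussion and Further Work

We have determined exactly which discount functions allow an anchor to identify the reward of a naïve or sophisticated agent. One consequence concerns the common use of quasi-hyperbolic discounting as a stand-in for hyperbolic discounting. For naïve agents, this substitution always yields a unique reward, even on data that the hyperbolic model explains in several incompatible ways.

Our conditions concern all environments at once, so a particular environment may permit identification when they fail. We have also assumed that $d$ is known, and we have proved Theorem 4 only for log-convex $d$. A natural next step is to study partially naïve agents, and to find how much self-knowledge a hyperbolic agent needs for its reward to be identifiable.

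## Appendix A: Proofs

### A.1 Core Lemmas

**Lemma 1** (Bertsekas and Tsitsiklis 1996, Proposition 2.2). *If every policy terminates with probability 1, then there are a positive $w\in\mathbb R^{\mathcal S}$ and $\lambda<1$ with $Pw(s,a)\le\lambda w(s)$ for all $s,a$.*

We use the norm $\|x\|=\max_s|x(s)|/w(s)$. In this norm, $P_0$ and every $K_\mu$ have norm at most $\lambda$. Under any policy started at $S_1=s$,
$$\mathbb E|x(S_{t+1})|\le\lambda^t\|x\|\,w(s).$$
It follows that all values are finite, and that $(V_t^R)_t$ is the only bounded solution of (1).

Write $D_1(z)=(D(z)-1)/z$, and let $L$ be as in (2).

**Lemma 2.** *Let $\mu$ be uniform on the maximisers of $L$, and put $K=K_\mu$ and*
$$N=D(K)-P_0D_1(K).$$
*Then $R\mapsto R_\mu$ is a bijection from the sophisticated explanations of $\pi$ to the solutions of $Nr=L_\mu$.*

*Proof.* Any $Q$ satisfying (2) has the same maximisers as $L$. Hence $R$ is an explanation exactly when $R(\cdot,a_0)=0$ and $Q^\mu$ satisfies (2). This says that
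$$R=L+(P_0-P)D_1(K)R_\mu.$$
Thus $R_\mu$ determines $R$, and averaging under $\mu$ gives $NR_\mu=L_\mu$. Conversely, if $Nr=L_\mu$, then $R=L+(P_0-P)D_1(K)r$ has $R_\mu=r$. ∎

For $x\in\mathbb R^{\mathcal S}$, let $\Delta_x(s,a)=P_0x(s)-Px(s,a)$. This reward vanishes on the anchor.

**Lemma 3.** *The map $v\mapsto L+\Delta_v$ is a homeomorphism from the fixed points of $\Psi(v)=V_1^{L+\Delta_v}$ to the naïve explanations of $\pi$.*

*Proof.* By (2), $R$ is an explanation exactly when $R=L+\Delta_v$ with $v=V_1^R$. The inverse map is $R\mapsto V_1^R$, which is continuous. ∎

Below, every term containing $\theta$ is omitted when $m=\infty$.

**Lemma 4.** *Let $y=P_0x$ and $u=x-d(1)y$. Under any policy started at $S_1=s$,*
$$\mathbb E\Big[\sum_{t=1}^md(t)\Delta_x(S_t,A_t)+\theta x(S_{m+1})\Big]=d(1)y(s)+\sum_{t=1}^m\mathbb E\big[g_ty(S_{t+1})-e_tu(S_{t+1})\big].$$

*Proof.* We have $\mathbb E\Delta_x(S_t,A_t)=\mathbb E[y(S_t)-x(S_{t+1})]$. The left side therefore equals
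$$d(1)y(s)+\sum_{1\le t<m}d(t+1)\,\mathbb Ey(S_{t+1})-\sum_{t=1}^me_t\,\mathbb Ex(S_{t+1}).$$
Substitute $x=u+d(1)y$. If $m<\infty$, use $-d(1)e_m=d(m+1)-d(1)d(m)=g_m$. ∎

### A.2 Sophisticated Agents

*Proof of Theorem 1.* **Sufficiency.** By Lemma 2, it is enough to show that $N$ is invertible. With an exit, $N=D(K)$. The eigenvalues of $K$ lie in the open unit disc, so $D(K)$ is invertible if $D$ has no zero there.

Now suppose $\sum|c_t|\le1$, and let $C(z)=\sum_{t\ge1}c_tz^{t-1}$. In the open disc we have $D(z)(1-zC(z))=1$. Hence $D$ has no zero there, and $D_1=CD$. Thus
$$N=(I-P_0C(K))\,D(K).\tag{3}$$
This is invertible because $\|P_0C(K)\|\le\lambda<1$.

**Necessity.** We use two actions $a_0,b$, and let $\mu$ always choose $b$. For a reward that vanishes on $a_0$,
$$Q^\mu(\cdot,b)-Q^\mu(\cdot,a_0)=NR_\mu.$$
If $Nr=0$ with $r\ne0$, then the two rewards $R^\pm(\cdot,b)=1\pm\varepsilon r$ give the same difference. It thus suffices to make $N$ singular, and to check that for small $\varepsilon$ the only stationary sophisticated policy is $\mu$, with $b$ strictly preferred.

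(a) Suppose $D(z_0)=0$ with $|z_0|<1$. For suitable $n$ and $\rho<1$, the point $z_0/\rho$ is a convex combination $\sum_jp_je^{2\pi ij/n}$. Let $\mathcal S=\mathbb Z_n$, let $a_0$ be an exit, and let $b$ move from $s$ to $s+j$ with probability $\rho p_j$. Then $z_0$ is an eigenvalue of $K$, so the real matrix $N=D(K)$ is singular. Since $R^\pm(\cdot,b)>0$, action $b$ strictly beats the exit under every continuation policy.

(b) Choose $T$ with $\sum_{t\le T}|c_t|>1$, and put $\operatorname{sgn}0=1$. The states are $o$ and the pairs $(i,\epsilon)$ with $1\le i\le T$ and $\epsilon=\pm1$. Every action terminates with probability $1-\rho$. Otherwise:

- $b$ sends $(i,\epsilon)$ to $(i+1,\epsilon)$, or to $o$ if $i=T$;
- $a_0$ sends $(i,\epsilon)$ to $(1,\epsilon\operatorname{sgn}c_i)$;
- both actions send $o$ to itself.

Call $f$ *odd* if $f(o)=0$ and $f(i,-\epsilon)=-f(i,\epsilon)$. Both $K$ and $P_0$ preserve the odd functions. On these, $K$ is nilpotent, so $\det D(K)=1$ and (3) holds with finite series. Moreover, $P_0f=\rho f(1,1)\Phi$, where $\Phi(i,\epsilon)=\epsilon\operatorname{sgn}c_i$. This operator has rank one, so
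$$\det N|_{\rm odd}=1-\rho\,(C(K)\Phi)(1,1)=1-\sum_{t\le T}\rho^t|c_t|.\tag{4}$$
Choose $\rho\in(0,1)$ to make this zero.

At $o$, action $b$ is strictly better than $a_0$, since they have the same transitions. Put $B=\sum_{t\ge1}\rho^td(t)$. Under any continuation, $a_0$ is worth at most $B+O(\varepsilon)$. Action $b$ is worth $1+B+O(\varepsilon)$ if $b$ is chosen at all later states on its path. Backward induction on $i$ now forces $b$ everywhere. ∎

### A.3 Naïve Agents

*Proof of sufficiency in Theorem 2.* If $m<\infty$, then $V_{m+1}^R=\theta V_1^R$. Hence $V_1^R$ is the unique fixed point of the contraction
$$x\mapsto\max\mathbb E\Big[\sum_{t=1}^md(t)R(S_t,A_t)+\theta x(S_{m+1})\,\Big|\,S_1=\cdot\,\Big],\tag{5}$$
where the maximum is over policies. If $m=\infty$, this holds trivially.

Change variables to $u=(I-d(1)P_0)v$, and let $y=P_0v=P_0(I-d(1)P_0)^{-1}u$. By (5) and Lemma 4, the equation $v=\Psi(v)$ is equivalent to
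$$u(s)=\max\mathbb E\Big[\sum_{t=1}^m\big(d(t)L(S_t,A_t)+g_ty(S_{t+1})-e_tu(S_{t+1})\big)\,\Big|\,S_1=s\Big].\tag{6}$$
With an exit, $y=0$, and the right side is $\lambda\sigma$-Lipschitz in $u$. In general, its Lipschitz constant is at most
$$\lambda\Big(\sigma+\frac{\lambda\delta}{1-\lambda d(1)}\Big).$$
Under the respective hypotheses, these constants are at most $\lambda$. Banach's theorem and Lemma 3 give exactly one explanation. ∎

For necessity, we build an environment whose optimal plan gives the terms in Lemma 4 the same sign. This requires actions that are attractive only at chosen times. A *timer* is a function $h(t)=\sum_{j=0}^Jr_jd(t+j)$, which is the value of a finite reward stream started at time $t$. Note that $t\mapsto g_t$ is a timer.

**Lemma 5.** *If $m=\infty$, $T\ge1$ and $d(T)>0$, then some timer has $h(1)>0$ and $h(t)<0$ for $2\le t\le T$.*

*Proof.* The vectors $(h(1),-h(2),\dots,-h(T))$ form a subspace of $\mathbb R^T$. Suppose that it contains no strictly positive vector. By Gordan's theorem, some non-zero vector $\ell\ge0$ is orthogonal to it, so
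$$\ell_1d(1+j)=\sum_{t=2}^T\ell_td(t+j)\qquad(j\ge0).$$
Each sequence $d(t+\cdot)$ with $t\le T$ is non-negative and non-zero. Thus $\ell_1$ and some other $\ell_t$ are positive, and
$$d(t)=\sum_{i=1}^n\nu_id(t+i)\qquad(t\ge1)$$
for some $\nu_i\ge0$ with $\nu_n>0$.

Consequently $d(t)=\sum_zp_z(t)z^t$ for $t\ge1$. Here $z$ ranges over certain roots of $\chi(z)=\sum_i\nu_iz^i-1$, and $p_z$ is a non-zero polynomial whose degree is less than the multiplicity of $z$.

By Pringsheim's theorem, a power series with non-negative coefficients is singular at its radius of convergence. Applied to the rational function $D$, this shows that the largest modulus of an occurring root is itself a root. It must be $\gamma$, the only positive root of $\chi$.

For each occurring root we thus have
$$1=\sum_i\nu_iz^i\le\sum_i\nu_i|z|^i\le\sum_i\nu_i\gamma^i=1.$$
This forces $z^i=\gamma^i$ whenever $\nu_i>0$. Hence $z^n=\gamma^n$, and $z$ is simple because $z\chi'(z)=\sum_ii\nu_i\gamma^i>0$. Therefore $d(t+n)=\gamma^nd(t)$ for all $t\ge1$. Since $d(T)>0$, this contradicts $m=\infty$. ∎

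**Lemma 6.** *Let $T=m$ if $m<\infty$, and otherwise let $T\ge1$ satisfy $d(T)>0$. There is a finite set of labels $b$, each with signs $\alpha_b,\alpha_b'\in\{\pm1\}$ and a timer $h_b(t)=\sum_{j=0}^Jr_{b,j}d(t+j)$, such that:*

1. *all $r_{b,j}\ge0$, and $h_b(t)>0$ for $1\le t\le T$;*
2. *if $b_t$ maximises $h_b(t)$ for each $t\le T$, then the signs $\epsilon_1=1$, $\epsilon_{t+1}=\alpha_{b_t}\epsilon_t$ and $\eta_{t+1}=\alpha'_{b_t}\epsilon_{t+1}$ satisfy*
$$-e_t\epsilon_{t+1}=|e_t|,\qquad g_t\eta_{t+1}=|g_t|\qquad(1\le t\le T).$$

*Proof.* It suffices to obtain property 2. We can then enlarge $J$ and add one large constant to all $r_{b,j}$, which gives property 1 without changing the maximisers.

If $m=\infty$, use four labels $(\alpha,\alpha')$ with timers $-\alpha h(t)-\alpha'g_t$, where $h$ comes from Lemma 5. A maximiser has $\alpha=-1$ at $t=1$, and $\alpha=1$ for $2\le t\le T$. Thus $\epsilon_{t+1}=-1$, as required since $e_t\ge0$. Also $g_t\eta_{t+1}=-\alpha'g_t=|g_t|$.

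If $m<\infty$, put $\gamma=\theta^{1/m}$. The sequence $\tilde d(t)=d(t)/\gamma^t$ has least period $m$ on $t\ge1$. The vectors $z_t=(\tilde d(t),\dots,\tilde d(t+m-1))$, for $1\le t\le m$, are therefore distinct and have equal Euclidean length. For $b\in\{1,\dots,m\}$, the function $h_b(t)=\gamma^t\langle z_b,z_t\rangle$ is a timer. By the Cauchy–Schwarz inequality, the unique maximiser at time $t\le m$ is $b=t$. Give label $t$ the signs required at time $t$. ∎

*Proof of necessity in Theorem 2.* **Parameters.** For $\rho\in(0,1)$, put $q=0$ in case (a) and $q=\rho$ in case (b). Let
$$Y=\frac q{1-qd(1)},\qquad k_t=\rho^t\big(|e_t|+Y|g_t|\big).$$
If the relevant condition fails, we can fix $\rho$ so close to 1 that $\sum_{t=1}^mk_t>1$. This sum is finite, so we can choose $T$ as in Lemma 6 with
$$\sum_{t\le T}k_t-\sum_{T<t\le m}k_t>1.\tag{7}$$
If $d$ is eventually zero, we take $T$ to be the last index with $d(T)>0$.

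**The environment.** There are four *core* states $(\epsilon,\eta)\in\{\pm1\}^2$, and a parameter $p\in[0,1]$. The actions are $a_0$ and the labels of Lemma 6. From $(\epsilon,\eta)$, the anchor leads to $(\eta,\eta)$ with probability $q$, and otherwise terminates. Action $b$ leads:

- with probability $\rho p$, to $(\alpha_b\epsilon,\ \alpha_b'\alpha_b\epsilon)$;
- with probability $\rho(1-p)$, to a uniformly random core state;
- with probability $1-\rho$, into a *corridor* of $J$ states belonging to $b$.

In a corridor, the anchor terminates. Every other action moves one step forward, and terminates after the last state.

Let $M$ be large. The reward $R^0$ pays $Mr_{b,0}$ for taking $b$ in the core. It pays $Mr_{b,j}/(1-\rho)$ for moving forward from the $j$-th state of the corridor of $b$, and zero for the anchor. Finishing a corridor is optimal, so action $b$ and its corridor together contribute $Mh_b(t)$ at time $t$.

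**Two rewards.** Let $x=\epsilon+d(1)Y\eta$ on the core and $x=0$ elsewhere. In the notation of Lemma 4, we have $y=Y\eta$ and $u=\epsilon$ on the core, and both vanish elsewhere. Put
$$R^\pm=R^0\pm\Delta_x,\qquad Z=\tfrac12\big(V_1^{R^+}-V_1^{R^-}\big).$$
We will find $p$ such that $Z=x$. Then $R^+\ne R^-$, since $x\ne0$. Their naïve $Q$-functions differ by $2(\Delta_x+PZ)=2P_0x$, which depends only on the state, so they explain the same policy.

**Optimal plans.** Under $R^0$, every core state has time-$t$ value $M\sum_{j\ge0}\rho^j\max_bh_b(t+j)$, since this solves (1). At each time $t\le T$, the maximisers of $h_b(t)$ beat every other action by a margin proportional to $M$. This includes the anchor, because $q\le\rho$ and $h_b(t)>0$.

Adding $\pm\Delta_x$ changes any value by at most $2\max|x|/(1-\rho)$. We can therefore fix $M$ such that, for all $p$ and both rewards, only maximisers of $h_b(t)$ are optimal in the core at times $t\le T$.

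**Reduction to one equation.** In the corridors, $Z=0=x$. Negating both coordinates of the core preserves the environment and exchanges $R^+$ with $R^-$, so $Z$ is odd on the core. The anchor is not optimal at time 1, and the transitions of the other actions ignore $\eta$. Hence $V_1^{R^\pm}$ depends on $\eta$ only through the term $\pm d(1)Y\eta$. It follows that
$$Z=\zeta(p)\,\epsilon+d(1)Y\eta=x+(\zeta(p)-1)\,u$$
on the core, for a continuous function $\zeta$. When $p=0$, those transitions also ignore $\epsilon$, so $\zeta(0)=0$.

Now let $p=1$, and follow a deterministic optimal plan for $R^-$ from $S_1=s=(1,1)$. This plan is also available under $R^+$, so (5) gives
$$Z(s)\ge\mathbb E\Big[\sum_{t=1}^md(t)\Delta_x(S_t,A_t)+\theta Z(S_{m+1})\Big].$$
For $t\le T$, the state $S_{t+1}$ is in the core with probability $\rho^t$, and it then has the signs described in Lemma 6. The $t$-th summand on the right of Lemma 4 therefore equals $k_t$. For $t>T$, that summand is at least $-k_t$. By (7),
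$$\zeta(1)>1-\theta\rho^m|\zeta(1)-1|.$$
The last term is absent if $m=\infty$, and otherwise $\theta\rho^m<1$. In either case $\zeta(1)>1$. The intermediate value theorem gives $p$ with $\zeta(p)=1$, and then $Z=x$. ∎

### A.4 Particular Discount Functions

*Proof of Corollaries 1 and 2.* If $d$ is non-increasing, then $D$ has no zero in the open disc, by the Eneström–Kakeya argument:
$$|(1-z)D(z)|=\Big|1-\sum_{t\ge1}\big(d(t-1)-d(t)\big)z^t\Big|\ge1-|z|.$$

Let $d$ be log-convex. Being bounded, it is non-increasing. Kaluza (1928) proved that log-convexity implies $c_t\ge0$ for all $t$. Since $\sum_tc_tz^t=1-1/D(z)<1$ for $0<z<1$, we obtain $\sum|c_t|\le1$.

If $d$ has a finite period, then its ratios $d(t+1)/d(t)$ are both monotone and periodic on $t\ge1$. They are thus constant there, and $d$ is quasi-hyperbolic. In that case $m=1$, $\sigma=\gamma-d(1)$ and $\delta=d(1)\sigma$. The condition of Theorem 2(b) reduces to $\gamma\le1$.

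Otherwise $\sigma=\sum_{t\ge1}d(t)$, $d(1)<1$ and $g_t\ge0$. If $\sigma$ is finite, then $\delta=(1-d(1))\sigma-d(1)$. The inequality $\delta\le(1-\sigma)(1-d(1))$ becomes $2(1-d(1))\sigma\le1$, and it implies $\sigma\le1$ because $\delta\ge0$. Hyperbolic discounting has $\sigma=\infty$.

For bounded planning, $1/D(z)=(1-z)/(1-z^{n+1})$, so $\sum|c_t|=\infty$. We also have $\sigma=n$, $\delta=1$ and $d(1)=1$. ∎

For the thresholds $\rho^\star$, note that transitions $\rho P$ with discount $d(t)$ give the same $Q$-functions as transitions $P$ with discount $\rho^td(t)$. The function $\rho^t/(1+t)$ is log-convex, with $\sigma=-\log(1-\rho)/\rho-1$. By Corollary 1, the two thresholds solve $\sigma=1$ and $(2-\rho)\sigma=1$.

### A.5 The Logit Model

*Proof of Proposition 1.* **Sophisticated agents.** Let $H(s)$ be the entropy of $\pi(\cdot\mid s)$. The proof of Lemma 2 applies with $K=K_\pi$ and $r=R_\pi+H/\beta$, and gives the equation $Nr=L_\pi+H/\beta$. Sufficiency follows as before.

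For necessity, take $\pi(b\mid s)=p<1$ in every state. In construction (a), choose $p>\rho$ and divide the non-terminal transition probabilities of $b$ by $p$. This leaves $K$ unchanged. In construction (b), first choose $\rho$ such that (4) is negative. The determinant remains negative for $p$ near 1, and it equals 1 at $\rho=0$. It therefore vanishes at some intermediate $\rho$.

In both cases $N$ is singular, and $L_\pi+H/\beta$ is constant. The equation is solvable, since $N\mathbf 1=D(\rho)\mathbf 1$ in (a) and $N\mathbf 1=\mathbf 1$ in (b). Hence it has infinitely many solutions.

**Naïve agents.** The entropy enters (6) alongside $L$ and does not depend on $u$, so the contraction bounds are unchanged.

For necessity, first work in the original model. Replace $x$ by $\epsilon+\xi\eta$, where $\xi$ ranges over a small closed interval centred at $d(1)Y$. The coefficient of $\eta$ in $Z-x$ is now
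$$d(1)q(1+\xi)-\xi=\big(1-qd(1)\big)\big(d(1)Y-\xi\big).$$
The coefficient of $\epsilon$ is $-1$ at $p=0$, and by continuity it is positive at $p=1$. Each coefficient thus has strictly opposite signs on its own pair of opposite sides of a rectangle in $(p,\xi)$.

Now multiply both rewards by a large constant, compute their logit values, and divide these by the same constant. The expected total entropy is bounded, so the resulting $Z$ converges uniformly to the original one, and the signs persist. This $Z$ is still odd on the core and zero in the corridors. By the Poincaré–Miranda theorem, both coefficients vanish at some point of the rectangle. There $Z=x$, and the two scaled rewards explain the same policy. ∎

### A.6 The Set of Naïve Explanations

*Proof of Theorem 3.* On the space of rewards that vanish on the exit, let $F_p(R)=R+pPV_1^R$ for $p\in[0,1]$. The explanations are the solutions of $F_1(R)=L$.

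The exit ensures that $V_1^R\ge0$. So $F_p(R)=L$ implies $R\le L$, and then $R\ge L-PV_1^L$ by monotonicity. The solutions are thus bounded uniformly in $p$. Since $F_0$ is the identity, $F_1$ has Brouwer degree 1 at $L$ on every large ball. Hence $F_1^{-1}(L)$ is non-empty and compact.

The map $F_1$ is Lipschitz. By Rademacher's theorem and the area formula, the points at which it lacks an invertible derivative have an image of measure zero. For $L$ outside this image, each solution is isolated and has local degree $\pm1$. There are then finitely many solutions, and their number is odd because the local degrees sum to 1. ∎

In the remaining proofs, given $\rho<1$, we write
$$G_t=\sum_{j\ge0}\rho^jd(t+j),\qquad \phi_t=G_{t+1}/d(t).$$
If $d$ is log-convex, then each ratio $d(t+1+j)/d(t)$ is non-decreasing in $t$, and so is $\phi_t$. If $d$ is not quasi-hyperbolic, then one of these ratios strictly increases from $t=1$ to $t=2$, and so $\phi_2>\phi_1$.

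*Verification of Example 1.* Here $\rho=0.99$ and $G_0=\log(100)/0.99$. This gives $G_2\approx3.2208$, $\phi_1\approx6.4416$ and $\phi_2\approx8.7498$. Define $\omega=11+200/99+10.78\,G_2$.

Compare switching at time $t$ and then staying with staying throughout. The gain from switching, divided by $d(t)$, is
$$\omega-10-4.4\,\phi_t\ \text{ in }s_1,\qquad \omega-\tfrac{50}{99}-11-5.89\,\phi_t\ \text{ in }s_2.$$
The first is positive for $t=1$ and negative for $t\ge2$. The second is negative for all $t\ge1$. By (1),
$$V_1^R(s_2)=5.5+10.89\,G_2,\qquad V_1^R(s_1)=\tfrac\omega2+5.5\,G_2=V_1^R(s_2)+\tfrac{100}{99}.$$
Substitution gives $Q^{\mathrm N}(s_1,\cdot)=Q^{\mathrm N}(s_2,\cdot)$. For $\gamma=0.9$, the optimal values of (stay, switch) are approximately $(93.00,\,93.15)$ in $s_1$ and $(100.92,\,89.15)$ in $s_2$. ∎

Under the hypotheses of Theorem 4, Corollary 1 shows that $d$ is not quasi-hyperbolic and that $\sum_{t\ge1}d(t)>1$. Fix $\rho<1$ and $\kappa$ with $1<\kappa<\rho G_1$. A *network* is a system
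$$x=[\mathbf b-Wx]_+,$$
where $W$ is a non-negative square matrix with row sums at most $\kappa$, and $[\cdot]_+$ is the coordinatewise positive part.

**Lemma 7.** *The solution set of any network is homeomorphic to the set of naïve explanations of some policy, in an environment with one state per node and the actions stay, switch and exit.*

*Proof.* In state $i$, *stay* returns to $i$ with probability $\rho$. The action *switch* leads to $j$ with probability $W_{ij}/G_1$, and these probabilities have a sum $p_i<\rho$. All remaining probability goes to $s_\top$. Let $R^0$ vanish on the exit, and put
$$R^0(i,\text{stay})=M,\qquad R^0(i,\text{switch})=M+M(\rho-p_i)\phi_1+\mathbf b_i/d(1).$$
Let $v^0=MG_1\mathbf 1$, and choose the policy with $L=R^0+Pv^0$. Then $\Psi(v^0+x)$ is the time-1 value of the reward $R^0-Px$.

Under this reward, staying forever from time $t$ is worth $G_t(M-\rho x_i)$. Switching once and then staying is worth
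$$MG_t-Md(t)(\rho-p_i)(\phi_t-\phi_1)+\frac{d(t)}{d(1)}\mathbf b_i-\frac{G_t}{G_1}(Wx)_i.$$
We have $G_t\le d(t)/(1-\rho)$, and $\phi_t\ge\phi_2>\phi_1$ for $t\ge2$. So for large $M$, and all $x$ with $\max|x|\le1+\max|\mathbf b|$, staying beats switching at every $t\ge2$, and beats the exit at every $t\ge1$. For these $x$, equation (1) gives
$$\Psi(v^0+x)=v^0+\max\{-\rho G_1x,\ \mathbf b-Wx\}.\tag{8}$$
The equation $x=\max\{-\rho G_1x,\ \mathbf b-Wx\}$ is equivalent to the network, whose solutions all satisfy $0\le x\le[\mathbf b]_+$.

It remains to show that $\Psi$ has no fixed points outside the range of (8). At any fixed point $v^0+x$, the option of staying forever gives $x\ge-\rho G_1x$, so $x\ge0$. Since $\Psi$ is order-reversing, $x\le\Psi(v^0)-v^0=[\mathbf b]_+$. Lemma 3 completes the proof. ∎

*Proof of Theorem 4.* (a) Take $n$ copies of the network
$$x_1=[1-\kappa x_2]_+,\qquad x_2=[1-\kappa x_1]_+.$$
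Each copy has the solutions $(1,0)$, $(0,1)$ and $\frac1{1+\kappa}(1,1)$. By (8), the map $v\mapsto v-\Psi(v)$ is affine near each of the $3^n$ combined solutions. Its diagonal blocks have determinant $1+\rho G_1$ or $1-\kappa^2$, so each solution has non-zero local degree. Since $\Psi$ is jointly continuous in $v$, $L$ and $\tau$, each solution survives small perturbations.

(b) In any solution of a network, $0\le x_j\le[\mathbf b_j]_+$. For $0\le c\le\kappa$, a new node with a large enough bias therefore computes a constant minus $cx_j$. Since $\kappa>1$, a chain of such nodes computes a constant plus any real multiple of $x_j$. A node that receives $k$ such chains with weights $1/k$ computes $[\ell]_+$, for any affine function $\ell$ of $k$ earlier nodes. We can thus evaluate any expression built from affine maps, maxima and minima, as an affine function of the nodes.

Rescale $X$ to lie in $[0,1]^n$, and write $X=\bigcup_k\{x:\ell_{kj}(x)\le0\text{ for all }j\}$ with affine $\ell_{kj}$. Fix $x^\star\in X$, and put
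$$\psi(x)=\min_k\sum_j[\ell_{kj}(x)]_+,\qquad f_i(x)=\max\big\{x_i-\psi(x),\ \min\{x_i^\star,\ x_i+\psi(x)\}\big\}.$$
The map $f$ moves each coordinate towards $x_i^\star$ by at most $\psi(x)$, so it preserves $[0,1]^n$. It fixes $x$ exactly when $\psi(x)=0$ or $x=x^\star$, that is, when $x\in X$.

Start with input nodes $x_1,\dots,x_n$ of bias 1, and add nodes that compute $z_i=[1-f_i(x)]_+$. Close the network by setting $x_i=[1-z_i]_+$. In any solution the inputs lie in $[0,1]^n$, and all other nodes are continuous functions of them. The closing equations say that $x=f(x)$. The solution set is therefore homeomorphic to $X$, and Lemma 7 applies. ∎
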